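# A SHORT PROOF OF SHARP ESTIMATION IN SUP NORM WITH RANDOM DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gaussian regression on $[0,1]$ with a random design whose density is unknown, continuous and positive. The regression function lies in a bounded Hölder ball. The smoothness $s>0$, the Hölder constant and the noise level are known. We give a short proof of the exact asymptotics, stated by Gaïffas, of the minimax sup norm risk under a spatially dependent normalisation. The estimator differs from his: it uses no kernel, no bandwidth selection and no local polynomial fit. We measure the residuals in a seminorm made of local chi-square statistics. The upper bound then follows from the triangle inequality, a union bound and the Arzelà–Ascoli theorem. We also prove the matching localised lower bound.

## 1. INTRODUCTION

Suppose that we observe
$$Y_i=f(X_i)+\xi_i,\qquad 1\le i\le n, \tag{1.1}$$
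where the $X_i$ are i.i.d. with unknown density $\mu$ on $[0,1]$, and the $\xi_i$ are i.i.d. $N(0,\sigma^2)$ and independent of the design. Near a point $x$, the effective sample size is $n\mu(x)$. The main theorem of Gaïffas (2007) makes this exact for Hölder functions and a positive Hölder density. It says that the sharp sup norm bound of Korostelev (1993) and Donoho (1994a) holds with $n\mu(x)$ in place of $n$, at all $x$ simultaneously, and without knowledge of $\mu$.

The constant in this bound is the value of an extremal problem: how large can a Hölder function be at the origin if its $L^2$ norm is at most one? Earlier proofs pass to the dual problem, whose solution is a kernel. They then compute the bias and variance of a kernel estimator to first order. With a random design this is a long task, and further estimators are needed between grid points and near the boundary.

We work with the extremal problem itself. The noise is averaged over bins slightly shorter than the critical scale $(\log n/n)^{1/(2s+1)}$, and the bins are grouped into windows slightly longer than that scale. A window then holds only $o(\log n)$ bins. Consequently, a uniform bound on the *whole Euclidean norm* of the binned noise in each window costs no more, to first order, than a uniform bound on one kernel average per window. The noise can therefore be treated as a deterministic perturbation bounded locally in $L^2$, with no loss in the constant.

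## 2. RESULTS

Fix $s,L,Q,\sigma>0$. Let $k$ be the largest integer strictly below $s$, and put $\alpha=s-k\in(0,1]$. The class $\Sigma(s,L)$ consists of the $k$ times differentiable functions on $[0,1]$ with
$$|f^{(k)}(x)-f^{(k)}(y)|\le L|x-y|^{\alpha}\quad\text{for all }x,y.$$
We write $\Sigma(s,L;\mathbb R)$ for the same class on the real line, and $\Sigma=\{f\in\Sigma(s,L):\|f\|_\infty\le Q\}$.

**Assumption D.** The density $\mu$ is continuous on $[0,1]$, and $q:=\min\mu>0$.

The loss $w:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, with $w(x)\le A(1+x^b)$ for some $A,b>0$. Set
$$r_{n,\mu}(x)=\Big(\frac{\log n}{n\mu(x)}\Big)^{s/(2s+1)},\qquad P=\sigma^{2s/(2s+1)}L^{1/(2s+1)}\Big(\frac2{2s+1}\Big)^{s/(2s+1)}\Phi_s, \tag{2.1}$$
where
$$\Phi_s=\sup\{\varphi(0):\varphi\in\Sigma(s,1;\mathbb R),\ \|\varphi\|_2\le1\}. \tag{2.2}$$
This is the number denoted by $\varphi_s(0)$ in Gaïffas (2007). It is positive, and it is finite by lemma 1 below. We write $\mathbb E^n_{f,\mu}$ for expectation in the model (1.1).

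**Theorem 1 (Upper bound).** *Let $\widehat f_n$ be the estimator of section 4, which depends on $s,L,\sigma$ but not on $\mu$ or $Q$. Under assumption D, for all $s,L>0$,*
$$\limsup_n\ \sup_{f\in\Sigma}\mathbb E^n_{f,\mu}\Big\{w\Big(\sup_{x\in[0,1]}r_{n,\mu}(x)^{-1}|\widehat f_n(x)-f(x)|\Big)\Big\}\le w(P).$$

**Theorem 2 (Lower bound).** *Let assumption D hold, let $\varepsilon\in(0,1)$, and let $I_n\subset[0,1]$ be intervals whose lengths satisfy*
$$|I_n|\,n^{\varepsilon/(2s+1)}\to+\infty. \tag{2.3}$$
*Then, with the infimum taken over all estimators,*
$$\liminf_n\ \inf_{\widehat f_n}\ \sup_{f\in\Sigma}\mathbb E^n_{f,\mu}\Big\{w\Big(\sup_{x\in I_n}r_{n,\mu}(x)^{-1}|\widehat f_n(x)-f(x)|\Big)\Big\}\ge w\big((1-\varepsilon)^{s/(2s+1)}P\big).$$
*The right side is at least $w((1-\varepsilon)P)$. If (2.3) holds for every $\varepsilon\in(0,1)$, it can be replaced by $w(P)$.*

## 3. DISCUSSION

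**Literature.** Korostelev (1993) found the exact sup norm constant for an equispaced design and $s\le1$. Donoho (1994a) treated all $s>0$ in white noise and expressed the constant through (2.2). Bertin (2004) handled a random design for $s\le1$, with a normalisation depending on $\min\mu$. The normalisation $r_{n,\mu}(\cdot)$ and the localised lower bound are due to Gaïffas (2007), which is the closest work. All these upper bounds use an optimal kernel. Schmidt-Hieber and Zamolodtchikov (2024) and Peng (2026) study least squares estimators in sup norm, at the level of rates.

Several of our ingredients are known.

- Nemirovski (1985) controls the residuals by a maximum of local statistics and concludes with a deterministic inequality for smooth functions. This gives rates; see also Grasmair, Li and Munk (2018).
- Bounding a functional over all functions that pass a misfit test is the method of strict bounds; see Stark (1992).
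- Thresholds adjusted to the number of windows appear in Dümbgen and Spokoiny (2001).
- The boundary estimator of Gaïffas (2007) already exploits the fact that few locations lie near the boundary.

What we add is a seminorm for which these ideas give the exact constant, and the compactness argument that shows it.

**Optimal recovery.** The quantity (4.3) below is a modulus of continuity in the sense of Micchelli and Rivlin (1977) and Donoho (1994b). Formula (4.4) is modelled on the extension formula of McShane (1934), and our rescaling is the renormalisation of Donoho and Low (1992). We use no theorem from these works. In particular, we need neither the duality for (2.2) nor the result of Leonov (1997) that its solution has compact support.

**About theorem 1.** Gaïffas (2007) states the bound for a particular combination of Nadaraya–Watson and local polynomial estimators. We prove it for another estimator, with the same class, loss, constant and known parameters. Ours is defined by convex optimisation problems and has no closed form.

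Some change of estimator is necessary, because the one defined in the arXiv text of that paper does not satisfy the bound for every $s$. Take $s=3/2$, $\sigma=L=Q=1$, $\mu\equiv1$ and $f(x)=x$. At $x=0$, that estimator is the intercept $\theta_0$ of a linear fit on $[0,t]$, where $t=n^{-1/4}$. Let $a_1,a_2$ be the first two empirical moments of the $N$ design points in $[0,t]$. The fit adds $\kappa=N^{-1/2}$ to the diagonal of the Gram matrix whenever the least eigenvalue is at most $\kappa$. This eigenvalue is at most $a_2\le t^2$, while $\kappa\sim t^{3/2}$ and $a_1\sim t/2$ in probability. So, with probability tending to one,
$$(1+\kappa)\theta_0+a_1\theta_1=a_1+O_P(\kappa),\qquad a_1\theta_0+(a_2+\kappa)\theta_1=a_2+O_P(t\kappa).$$
Cramer's rule gives $\theta_0=(\kappa a_1+O_P(\kappa^2))/(\kappa+O_P(t^2))\sim n^{-1/4}/2$. This is of larger order than $r_{n,\mu}(0)=(\log n/n)^{3/8}$.

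**About theorem 2.** The proof is the classical hypercube argument of Korostelev (1993), localised as in Gaïffas (2007). It reuses the bin counts from the upper bound. Dilating the bump, instead of lowering it, improves the factor $1-\varepsilon$ of that paper to $(1-\varepsilon)^{s/(2s+1)}$.

**About assumption D.** Gaïffas (2007) also requires $\mu$ to be Hölder continuous. Here the design enters only through the bin counts, and continuity is enough.

## 4. CONSTRUCTION OF AN ESTIMATOR

Let $m=\lceil n^{1/(2s+1)}\rceil$, and let $d$ be the smallest odd integer with $d\ge(\log n)^{1/(s+1)}$. We assume that $n$ is large enough for $d<m$. Partition $[0,1]$ into consecutive intervals $B_1,\dots,B_m$ of length $1/m$, called *bins*. Let $N_j$ be the number of design points in $B_j$. For $y\in\mathbb R^n$, let $\bar y_j$ be the mean of the $y_i$ with $X_i\in B_j$, or $0$ if $N_j=0$.

A *window* is a set $W$ of $d$ consecutive indices in $\{1,\dots,m\}$. The first and last windows are called *outer*, and the others *inner*. Put
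$$\lambda_W=\begin{cases}\sqrt d+\sqrt{2\log m}&\text{if $W$ is inner},\\ \sqrt d&\text{if $W$ is outer},\end{cases} \tag{4.1}$$
and define a seminorm on $\mathbb R^n$ by
$$\|y\|_n=\max_W\frac1{\sigma\lambda_W}\Big(\sum_{j\in W}N_j\bar y_j^{\,2}\Big)^{1/2}. \tag{4.2}$$
In these formulas, a function $g$ is identified with the vector $(g(X_i))_{i\le n}$. For $x\in[0,1]$, let
$$\omega_n(x)=\sup\{u(x):u\in\Sigma(s,L),\ \|u\|_n\le1\}\in[0,+\infty], \tag{4.3}$$
$$\widetilde f_n(x)=\inf_{g\in\Sigma(s,L)}\big\{g(x)+\omega_n(x)\,(1\vee\|Y-g\|_n)\big\}. \tag{4.4}$$
The estimator $\widehat f_n(x)$ is $\widetilde f_n(x)$ truncated to $[-n,n]$.

The class $\Sigma(s,L)$ is separable in sup norm, and $\omega_n(x)=\sup_{u\in\Sigma(s,L)}u(x)/(1\vee\|u\|_n)$. This supremum and the infimum in (4.4) can thus be taken over a fixed countable set. Hence $\widehat f_n$ is jointly Borel in $x$ and the data, and suprema over $x$ are measurable for the completed law.

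## 5. PROOF OF THEOREM 1

Put $Z_n=1\vee\|\xi\|_n$. We show that the error at $x$ is at most $\omega_n(x)Z_n$, that $Z_n\to1$, and that $\omega_n\le(1+o(1))Pr_{n,\mu}$ with high probability.

The following quantities are used only in the proofs:
$$\ell=\frac{\log n}{2s+1},\qquad h(x)=\Big(\frac{2\sigma^2\ell}{L^2n\mu(x)}\Big)^{1/(2s+1)},\qquad\delta(x)=\frac1{mh(x)}.$$
By (2.1),
$$P\,r_{n,\mu}(x)=\Phi_s\,Lh(x)^s. \tag{5.1}$$
The number $\delta(x)$ is the length of a bin in units of $h(x)$, and it is of order $(\log n)^{-1/(2s+1)}$. Since $1/(2s+1)<1/(s+1)<1$, we have, uniformly in $x$,
$$\delta(x)\to0,\qquad d\,\delta(x)\to\infty,\qquad d/\ell\to0,\qquad(\log m)/\ell\to1. \tag{5.2}$$

**Step 1: a deterministic inequality.** For $f\in\Sigma$ and $n\ge Q$, we claim that
$$|\widehat f_n(x)-f(x)|\le\omega_n(x)Z_n\quad\text{for all }x\in[0,1]. \tag{5.3}$$
We may assume $\omega_n(x)<\infty$. Taking $g=f$ in (4.4) gives $\widetilde f_n(x)\le f(x)+\omega_n(x)Z_n$.

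For the other direction, let $g\in\Sigma(s,L)$ and $z=1\vee\|Y-g\|_n$. The function $u=(f-g)/(Z_n+z)$ belongs to $\Sigma(s,L)$, because $Z_n+z\ge2$. Also $\|u\|_n\le1$ by the triangle inequality. Thus $u(x)\le\omega_n(x)$, that is,
$$g(x)+\omega_n(x)z\ge f(x)-\omega_n(x)Z_n.$$
Taking the infimum over $g$ proves (5.3) for $\widetilde f_n$. Truncation cannot increase the error, since $|f(x)|\le n$.

**Step 2: the noise and the design.** We use two textbook inequalities (see Boucheron, Lugosi and Massart (2013)).

- If $G$ is a standard Gaussian vector of dimension at most $d$, then $\mathbb P\{|G|>\sqrt d+z\}\le e^{-z^2/2}$ for $z\ge0$.
- If $N$ is binomial with mean $a$, then $\mathbb P\{|N-a|>\eta a\}\le2e^{-a\eta^2/3}$ for $0<\eta\le1$.

Given the design, the variables $\sqrt{N_j}\,\bar\xi_j/\sigma$ of the nonempty bins are independent and standard Gaussian. For $t\ge0$ we have $(1+t)\lambda_W\ge\lambda_W+t\sqrt d$. So the term of an inner window in $\|\xi\|_n$ exceeds $1+t$ with probability at most $m^{-1}e^{-dt^2/2}$. For an outer window this probability is at most $e^{-dt^2/2}$. A union bound gives
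$$\mathbb P\{Z_n>1+t\}\le3e^{-dt^2/2}. \tag{5.4}$$

Let $p_j=\int_{B_j}\mu\ge q/m$, and let $\mathcal A_n$ be the event that $|N_j-np_j|\le np_j/\log n$ for all $j$. Then
$$\mathbb P\{\mathcal A_n^c\}\le2m\exp\Big(-\frac{nq}{3m\log^2n}\Big)=O(n^{-c})\quad\text{for every }c>0. \tag{5.5}$$
Recall that $\mu$ is uniformly continuous and bounded below, and that $d/m\to0$. On $\mathcal A_n$ we therefore have $N_j=(1+o(1))n\mu(x)/m$ whenever $B_j$ is within distance $d/m$ of $x$. By the definition of $h(x)$, this reads
$$\sigma^{-2}N_j\,\big(Lh(x)^s\big)^2=(1+o(1))\,2\ell\,\delta(x)\qquad\text{if }\operatorname{dist}(x,B_j)\le d/m. \tag{5.6}$$
The $o(1)$ is uniform in $x$, in $j$ and over designs in $\mathcal A_n$.

**Step 3: control of the modulus.** We need an elementary lemma, proved at the end of the section.

**Lemma 1.** *Let $v\in\Sigma(s,1;\mathbb R)$, and let $J$ be a closed interval of length at least $2k+1$. Suppose that every closed subinterval of $J$ of length one contains a point where $|v|\le2$. Then $|v^{(i)}|\le C_s$ on $J$ for $0\le i\le k$, where $C_s$ depends only on $s$.*

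Fix $\eta>0$. We claim that, for $n$ large enough,
$$\omega_n(x)\le(1+\eta)P\,r_{n,\mu}(x)\quad\text{for all $x\in[0,1]$ and all designs in }\mathcal A_n. \tag{5.7}$$
Suppose not. Along a subsequence, there are then designs in $\mathcal A_n$, points $x_n$ and functions $u_n\in\Sigma(s,L)$ with
$$\|u_n\|_n\le1,\qquad u_n(x_n)>(1+\eta)P\,r_{n,\mu}(x_n).$$
Extend $u_n$ to an element of $\Sigma(s,L;\mathbb R)$ by its Taylor polynomials of degree $k$ at $0$ and $1$. Write $h_n=h(x_n)$ and $\delta_n=\delta(x_n)$, and set
$$v_n(t)=\frac{u_n(x_n+h_nt)}{Lh_n^s}.$$
Then $v_n\in\Sigma(s,1;\mathbb R)$, and (5.1) gives
$$v_n(0)>(1+\eta)\Phi_s. \tag{5.8}$$

Let $W_n$ be the inner window centred at the bin of $x_n$, if there is one. Otherwise that bin belongs to an outer window, which we take as $W_n$. Passing to a subsequence, we may assume that the $W_n$ are all inner or all outer.

In the variable $t$, the bins of $W_n$ become cells of length $\delta_n$. The closure of their union is an interval $J_n$ which contains $0$ and has length $d\delta_n\to\infty$. On $\mathcal A_n$ no bin is empty. By the intermediate value theorem, the empirical mean of $u_n$ in $B_j$ equals $Lh_n^sv_n(t_j)$ for some $t_j$ in the corresponding cell. Hence $\|u_n\|_n\le1$, (5.6) and (5.2) give
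$$\delta_n\sum_{j\in W_n}v_n(t_j)^2\le(1+o(1))\frac{\lambda_{W_n}^2}{2\ell}\longrightarrow\begin{cases}1&\text{in the inner case},\\0&\text{in the outer case}.\end{cases} \tag{5.9}$$

A unit subinterval of $J_n$ contains at least $\delta_n^{-1}-2$ of the points $t_j$. By (5.9), for large $n$ one of them satisfies $|v_n(t_j)|\le2$. Lemma 1 then bounds $v_n^{(i)}(0)$ for $0\le i\le k$. The functions $v_n^{(k)}$ are equicontinuous. By the Arzelà–Ascoli theorem, a subsequence of $v_n$ converges locally uniformly, together with its first $k$ derivatives, to some $v\in\Sigma(s,1;\mathbb R)$.

If a compact interval $K$ lies in $J_n$ for all large $n$, then
$$\delta_n\sum_{j:\,t_j\in K}v_n(t_j)^2\longrightarrow\int_Kv^2,$$
by uniform convergence and the convergence of Riemann sums. We combine this with (5.9).

- In the inner case, every compact interval eventually lies in $J_n$. So $\|v\|_2\le1$, and $v(0)\le\Phi_s$ by (2.2).
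- In the outer case, one of $[0,1]$ and $[-1,0]$ lies in $J_n$ along a subsequence. So $v$ vanishes on that interval, and $v(0)=0$.

Both conclusions contradict (5.8). This proves (5.7).

**Step 4: conclusion of the proof.** Let $\mathcal E_{n,f}=\sup_xr_{n,\mu}(x)^{-1}|\widehat f_n(x)-f(x)|$, and let $n$ be large. On $\mathcal A_n$, (5.3) and (5.7) give $\mathcal E_{n,f}\le(1+\eta)PZ_n$. On $\mathcal A_n^c$, truncation gives $\mathcal E_{n,f}\le2n/\min_xr_{n,\mu}(x)=O(n^2)$. Therefore
$$\sup_{f\in\Sigma}\mathbb E^n_{f,\mu}\{w(\mathcal E_{n,f})\}\le\mathbb E\{w((1+\eta)PZ_n)\}+O(n^{2b})\,\mathbb P\{\mathcal A_n^c\}.$$
The last term tends to $0$ by (5.5). By (5.4), $Z_n\to1$ in probability and each moment of $Z_n$ is bounded. Since $w$ is continuous with polynomial growth, the first term tends to $w((1+\eta)P)$. Letting $\eta\to0$ proves theorem 1. $\square$

**Proof of lemma 1.** Given $t\in J$, choose $a$ with $t\in[a,a+2k+1]\subset J$. For $0\le j\le k$, choose $z_j\in[a+2j,a+2j+1]$ with $|v(z_j)|\le2$. Let $p$ be the Taylor polynomial of $v$ at $t$ of degree $k$. Since $|v(z)-p(z)|\le|z-t|^s$, we have $|p(z_j)|\le2+(2k+1)^s$. In Lagrange's formula
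$$p(z)=\sum_{j=0}^kp(z_j)\prod_{l\ne j}\frac{z-z_l}{z_j-z_l},$$
we have $|z_j-z_l|\ge1$ and $|t-z_l|\le2k+1$. Differentiating at $z=t$ bounds $p^{(i)}(t)=v^{(i)}(t)$ by a constant depending only on $s$. $\square$

## 6. PROOF OF THEOREM 2

We place many disjoint bumps with random signs in $I_n$. An estimator with a small error would recover all the signs, and we show that this is unlikely.

Fix $0<\beta<(1-\varepsilon)^{s/(2s+1)}$. The bump comes from the next lemma, proved at the end of the section.

**Lemma 2.** *There is a compactly supported $\psi\in\Sigma(s,1;\mathbb R)$ with $\psi(0)\ge\beta\Phi_s$ and $\|\psi\|_2^2<1-\varepsilon$.*

Choose $\gamma$ with $\|\psi\|_2^2<\gamma<1-\varepsilon$, and keep the notation of section 5. The interval $I_n$ contains $M=\lfloor|I_n|m/d\rfloor$ disjoint open intervals of length $d/m$. Let $x_1,\dots,x_M$ be their midpoints. By (2.3), $M\ge e^{(1-\varepsilon-o(1))\ell}$. For $\theta\in\{-1,1\}^M$, define
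$$f_\theta=\sum_{j=1}^M\theta_jf_j,\qquad f_j(x)=Lh(x_j)^s\,\psi\Big(\frac{x-x_j}{h(x_j)}\Big).$$

We first check that $f_\theta\in\Sigma$ for large $n$. By (5.2), $h^*:=\max_xh(x)=o(d/m)$. So the supports of the $f_j$ are eventually at mutual distance at least $d/(2m)$. If $x$ and $y$ lie in two different supports, then for large $n$
$$|f_\theta^{(k)}(x)-f_\theta^{(k)}(y)|\le2L\|\psi^{(k)}\|_\infty(h^*)^\alpha\le L|x-y|^\alpha.$$
Otherwise at most one $f_j$ contributes to the difference, and $f_j\in\Sigma(s,L)$. Finally, $\|f_\theta\|_\infty\le L(h^*)^s\|\psi\|_\infty\le Q$ for large $n$.

Next, let $e_j=\sigma^{-1}\big(\sum_if_j(X_i)^2\big)^{1/2}$. Bound $f_j^2$ by its supremum on each bin and apply (5.6). On $\mathcal A_n$, this shows that $e_j^2/(2\ell)$ is at most $1+o(1)$ times an upper Riemann sum of $\psi^2$ with mesh $\delta(x_j)$. These sums tend to $\|\psi\|_2^2$ uniformly in $j$, because $\psi$ is continuous with compact support. Thus, for large $n$,
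$$e_j^2\le2\gamma\ell\quad\text{on }\mathcal A_n,\qquad1\le j\le M. \tag{6.1}$$

Now draw $\theta$ uniformly, independently of the design and the noise, and condition on a design in $\mathcal A_n$. Since the supports are disjoint, the likelihood of $\theta$ is proportional to
$$\exp\Big(\sum_j\theta_jU_j\Big),\qquad U_j=\sigma^{-2}\sum_iY_if_j(X_i).$$
Given $\theta$, the $U_j$ are independent with laws $N(\theta_je_j^2,e_j^2)$. The probability of guessing the whole vector $\theta$ is maximised by the posterior mode $(\operatorname{sign}U_j)_j$, with ties broken at random. Let $G$ be a standard Gaussian variable. By (6.1), this maximal probability is
$$\prod_{j=1}^M\big(1-\mathbb P\{G>e_j\}\big)\le\exp\big(-M\,\mathbb P\{G>\sqrt{2\gamma\ell}\}\big)=:\pi_n.$$
We have $\mathbb P\{G>\sqrt{2\gamma\ell}\}=e^{-(\gamma+o(1))\ell}$ and $\gamma<1-\varepsilon$. Hence $\pi_n\to0$.

By (5.1), $\theta_jf_\theta(x_j)\ge\beta P\,r_{n,\mu}(x_j)$. If the normalised error of an estimator $\widehat f_n$ on $I_n$ is less than $\beta P$, then $\operatorname{sign}\widehat f_n(x_j)=\theta_j$ for every $j$. This has probability at most $\pi_n+\mathbb P\{\mathcal A_n^c\}$. The maximal risk is at least the average risk over $\theta$, so for every estimator it is at least
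$$w(\beta P)\big(1-\pi_n-\mathbb P\{\mathcal A_n^c\}\big).$$
Let $n\to\infty$, and then let $\beta$ increase to $(1-\varepsilon)^{s/(2s+1)}$. This proves the bound. The last two assertions of the theorem follow from the monotonicity and continuity of $w$. $\square$

**Proof of lemma 2.** Choose $a>0$ with $a^s>\beta$ and $a^{2s+1}<1-\varepsilon$. Then choose $\varphi$ admissible in (2.2) with $a^s\varphi(0)>\beta\Phi_s$. Every unit interval contains a point where $|\varphi|\le1$. So lemma 1 shows that $\varphi,\dots,\varphi^{(k)}$ are bounded on $\mathbb R$. They are also $\alpha$-Hölder, since those of order below $k$ are bounded and Lipschitz.

Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi(0)=1$. Put $\chi_R=\chi(\cdot/R)$ for $R\ge1$, and write $[g]$ for the $\alpha$-Hölder constant of a function $g$. By scaling, $[\chi_R^{(i)}]=O(R^{-\alpha})$ for $i\ge0$, and $\|\chi_R^{(i)}\|_\infty=O(R^{-1})$ for $i\ge1$. Leibniz's rule and the inequality $[g_1g_2]\le[g_1]\|g_2\|_\infty+\|g_1\|_\infty[g_2]$ give
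$$[(\varphi\chi_R)^{(k)}]\le1+CR^{-\alpha},$$
with $C>0$ independent of $R$. Hence
$$\psi(t)=\frac{a^s\,(\varphi\chi_R)(t/a)}{1+CR^{-\alpha}}$$
is compactly supported, belongs to $\Sigma(s,1;\mathbb R)$, and satisfies $\|\psi\|_2^2\le a^{2s+1}<1-\varepsilon$. For $R$ large enough, $\psi(0)\ge\beta\Phi_s$. $\square$
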